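# Gibbs-type priors as equilibria of neutral genetic models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ewens sampling formula describes a neutral population in equilibrium between mutation and genetic drift. We show that its two parameter extension does too, for every $\alpha\in(0,1)$ and $\theta>0$. It is the exact sampling formula of an explicit infinite alleles model with constant mutation rate, in which skewed reproduction is driven by an autonomous, stationary and ergodic Markov process. In this model $2-\alpha$ is the tail index of family sizes, and the $\alpha$-diversity is proportional to the effective population size. We then consider stationary neutral models in which each reproduction event has one parent and replaces less than the whole population. We impose a sufficientness postulate: samples are of Gibbs type with index $\alpha$, both at a fixed time and just before a reproduction event of given size. A Gibbs-type prior with $\alpha\in(0,1)$ arises from such a model if and only if it has a tilting function $h$ for which $z^{\alpha-1}h(z)$ decreases to zero. The prior then determines the mean rates of reproduction.

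*Key words and phrases:* Bayesian nonparametrics, Gibbs-type species sampling models, infinite alleles model, $\Lambda$-coalescent, random environment, sufficientness postulate, two parameter Poisson-Dirichlet process.

## 1. INTRODUCTION

The Dirichlet process of Ferguson [12] can be motivated in two ways. As a prior distribution, it is singled out by the simplicity of its predictive probabilities. As a model for a population, it is singled out by genetics: the partition that it induces follows the formula of Ewens [10], which is the equilibrium law of neutral alleles under mutation and random reproduction. The Gibbs-type priors of Gnedin and Pitman [16] inherit the first motivation. Bacallado et al. [2] characterized them by a sufficientness postulate and described them by a Pólya-like urn. They also pointed out that the second motivation was missing. No genetic interpretation was available for the resulting sampling formulae, or for the index $\alpha$, even in the case of the two parameter Poisson-Dirichlet process. See also Feng and Hoppe [11].

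An interpretation comparable with that of Ewens should meet three requirements: reproduction ignores allelic types, every lineage mutates at the same constant rate, and the population is in equilibrium. The exact constructions known to us give up at least one of these. The diffusion of Petrov [24] has the two parameter law as its equilibrium, but its Wright-Fisher construction by Costantini et al. [7] uses migration rates that depend on allele frequencies. The reversible dynamics of Bertoin [4] split whole classes at once. Durrett et al. [8] obtain stable frequencies in an expanding tumor under selection.

Within neutral theory, the natural candidates are the $\Lambda$-coalescents of Pitman [25] and Sagitov [27]. Berestycki et al. [3] showed that the Beta$(\alpha,2-\alpha)$ coalescent has, in large samples, the frequency spectrum of a Gibbs-type partition with index $\alpha$. The exact results, however, are negative. Möhle [23] proved that a $\Lambda$-coalescent yields a two parameter formula only in the case of Ewens, and Albuquerque et al. [1] extended this to all Gibbs-type partitions.

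In this paper we show that the obstruction disappears when the rates of reproduction may fluctuate in a stationary way. Theorem 1 gives an explicit model that meets the three requirements and has exactly the two parameter sampling formula, for $\alpha\in(0,1)$ and $\theta>0$. Theorem 2 concerns general stationary models whose reproduction events have one parent and never replace the whole population. Under a sufficientness postulate, it determines which Gibbs-type priors are equilibria and what their mean rates of reproduction must be. Table 1 lists the main cases.

**TABLE 1.** *Gibbs-type priors with $\alpha\in(0,1)$ under the postulate of Section 4. The last column is the mean rate of events that replace more than a fraction $x$ of a population with $\alpha$-diversity $z^{-\alpha}$. Here $c_\alpha=(1-\alpha)/\Gamma(1+\alpha)$.*

| PRIOR | EQUILIBRIUM | RATE |
|---|---|---|
| Two parameter Poisson-Dirichlet | iff $\theta>\alpha-1$ | $c_\alpha z^\alpha x^{\alpha-2}(1-x)^{1+\theta-\alpha}$ |
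| Normalized generalized Gamma, $h\propto e^{-bz}$ | always | $c_\alpha z^\alpha x^{\alpha-2}(1-x)^{1-\alpha}e^{-bzx/(1-x)}$ |
| Stable with fixed total mass | never | none |

Section 2 recalls Gibbs-type priors and defines the neutral models. Section 3 presents the model for the two parameter formula. Section 4 states the postulate and the characterization, and Section 5 discusses their scope. Complete proofs are in the supplementary material that follows the discussion.

## 2. A BRIEF REVIEW OF GIBBS-TYPE PRIORS AND NEUTRAL MODELS

Fix $\alpha\in(0,1)$, and let $f$ be the stable density with Laplace transform $e^{-b^\alpha}$. It is smooth and positive on $(0,\infty)$, and of order $z^{-1-\alpha}$ at infinity. It is also flat at $0$, meaning that all its derivatives vanish there. For smooth functions flat at $0$, let $D^{-\beta}$ be the Riemann-Liouville integral of order $\beta$ from $0$, continued analytically to all $\beta$. We write $(a)_i=\Gamma(a+i)/\Gamma(a)$ for the ascending factorial.

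Conditioning the stable subordinator on its total mass $T=z$ gives the exchangeable partition probability function (EPPF)

$$p^z(\mathbf n)=V_{n,k}(z)\prod_{i=1}^k(1-\alpha)_{n_i-1},\qquad V_{n,k}(z)=\frac{\alpha^kD^{k\alpha-n}f(z)}{z^nf(z)},\tag{1}$$

where $\mathbf n=(n_1,\dots,n_k)$ has sum $n$. Under $p^z$ the number $K_n$ of species satisfies $K_n/n^\alpha\to z^{-\alpha}$ almost surely, and this limit is the $\alpha$-diversity. See Pitman [26]. We use (1) to define $V_{n,k}(z)$ for all integers $n$ and all $k\ge0$. Taking Laplace transforms shows that, throughout this range,

$$V_{n,k}(z)=(n-k\alpha)V_{n+1,k}(z)+V_{n+1,k+1}(z),\qquad V_{0,0}=V_{1,1}=1.\tag{2}$$

A Gibbs-type prior with index $\alpha$ has EPPF $\int p^z\gamma(dz)$ for a probability measure $\gamma$ on $(0,\infty)$. Its weights are $V_{n,k}=\int V_{n,k}(z)\gamma(dz)$. If $\gamma(dz)=h(z)f(z)dz$, we call $h$ its tilting function. The two parameter Poisson-Dirichlet process has $h(z)\propto z^{-\theta}$ with $\theta>-\alpha$, and its weights are proportional to

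$$U_{n,k}(\theta)=\int_0^\infty z^{-\theta}V_{n,k}(z)f(z)\,dz=\frac{\alpha^{k-1}\Gamma(k+\theta/\alpha)}{\Gamma(n+\theta)}.\tag{3}$$

We describe reproduction by a *history*. This is a measure on $\mathbb R\times[0,1)$ of the form

$$H(dt,dx)=\kappa(dt)\delta_0(dx)+\sum_ix_i^2\,\delta_{(t_i,x_i)}(dt,dx)\tag{4}$$

that is finite on bounded time intervals. Here $\kappa$ has no atoms, the times $t_i$ are distinct, and $x_i\in(0,1)$. The measure $\kappa$ is the clock of ordinary genetic drift. At time $t_i$ the offspring of one uniformly chosen individual replace a fraction $x_i$ of the population.

Given $H$, trace the lineages of a sample into the past. Each pair merges at rate $\kappa(dt)$. At time $t_i$ each lineage is marked independently with probability $x_i$, and the marked lineages merge. Mutations fall on every lineage at rate one, and each creates a new allele. Let $p_t$ be the EPPF, given $H$, of the partition into alleles of a sample taken at time $t$.

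A *neutral model* is a random history whose law is invariant under time shifts, and its *equilibrium* is the EPPF $\mathbb E[p_0]$. The three requirements of the Introduction thus hold by definition. The history $\kappa(dt)=(2/\theta)dt$ gives the Ewens formula, and Poisson histories give $\Lambda$-coalescents.

With $p(\emptyset)=1$ and $\lambda_n(x)=\sum_{j=2}^n\binom njx^{j-2}(1-x)^{n-j}$, define

$$Mp(\mathbf n)=\sum_{i:\,n_i=1}p(\mathbf n\text{ without }n_i)-np(\mathbf n),\tag{5}$$

$$C_xp(\mathbf n)=\sum_{i=1}^k\sum_{j=2}^{n_i}\binom{n_i}jx^{j-2}(1-x)^{n-j}p(\mathbf n-(j-1)\mathbf e_i)-\lambda_n(x)p(\mathbf n).\tag{6}$$

Conditioning on the most recent event, as in the recursion of Möhle [22], gives

$$dp_t=Mp_t\,dt+\int_{[0,1)}C_xp_{t-}\,H(dt,dx).\tag{7}$$

For bounded sample sizes this is a finite linear system. If $Q$ is its solution operator over a time interval of length $t$, then $Qp$ is the EPPF obtained when the ancestors have EPPF $p$. Their alleles are irrelevant once every lineage has mutated. Hence, for any two EPPFs,

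$$|Qp(\mathbf n)-Qp'(\mathbf n)|\le ne^{-t}.\tag{8}$$

## 3. A NEUTRAL MODEL FOR THE TWO PARAMETER POISSON-DIRICHLET PROCESS

Let $\theta>0$, and define a measure $\nu$ on $(0,1)$ by

$$\nu((x,1))=c_\alpha x^{\alpha-2}(1-x)^{1+\theta-\alpha},\qquad c_\alpha=\frac{1-\alpha}{\Gamma(1+\alpha)}.\tag{9}$$

Let $(\xi_r)_{r\in\mathbb R}$ be the Lévy process with no Gaussian part, with jumps $-\log(1-x)$ at rate $\nu(dx)$, and with mean $\mathbb E[\xi_1]=-\Gamma(1+\theta-\alpha)/(\alpha\Gamma(\theta))$. Set

$$Z_r=\Big(\alpha\int_{-\infty}^re^{\alpha(\xi_r-\xi_u)}du\Big)^{1/\alpha},\qquad\tau(r)=\int_0^rZ_u^{-\alpha}du,\qquad T_t=Z_{\tau^{-1}(t)}.\tag{10}$$

We consider $T$ under the law weighted by $Z_0^{-\alpha}/\mathbb E[Z_0^{-\alpha}]$. It defines a history with $\kappa=0$, in which each jump of $T$ from $z$ to $z/(1-x)$ is a reproduction event of size $x$.

**THEOREM 1.** *Let $\alpha\in(0,1)$ and $\theta>0$. Then $T$ is a stationary ergodic Markov process. Its history is a neutral model in which events of size $x$ occur at rate $T_t^\alpha\nu(dx)$. Furthermore:*

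*i) $T_t$ has density proportional to $z^{-\theta}f(z)$, and $\mathbb E[p_t\mid T_t]=p^{T_t}$. The equilibrium is therefore the two parameter sampling formula with parameters $(\alpha,\theta)$.*

*ii) If the weighting and the time change are omitted, so that events occur at the constant rate $\nu(dx)$ and mutations at the stationary rate $Z_r^{-\alpha}$, then a sample follows the two parameter formula with parameters $(\alpha,\theta-\alpha)$.*

The process $T$ is defined without reference to alleles. Nevertheless, by i), $S_t=T_t^{-\alpha}$ is the $\alpha$-diversity of the population at time $t$. Reproduction makes two given individuals siblings at rate

$$\frac{2(1-\alpha)\Gamma(2+\theta-\alpha)}{\alpha\,\Gamma(2+\theta)}\cdot\frac1{S_t}.$$

So the $\alpha$-diversity is proportional to the effective population size, and an event of size $x$ multiplies it by $(1-x)^\alpha$. By (9), $2-\alpha$ is the tail index of family sizes, while $\theta$ controls how rarely one family nearly takes over. By (8), the equilibrium is approached exponentially fast from any initial allele frequencies. Part ii) covers the entire parameter range of the two parameter process, at the price of a fluctuating mutation rate.

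For $\theta=1$, the measure $x^2\nu(dx)$ is a multiple of the Beta$(\alpha,2-\alpha)$ law. The construction was suggested by the correspondence between Beta-coalescents and time changed stable branching processes, due to Birkner et al. [6] and extended to immigration by Foucart and Hénard [13]. Handa [17] used a related correspondence to find equilibria when mutants arrive in macroscopic jumps. Kern and Wiederhold [20] study models in which reproduction events also change the population size.

Theorem 1 has a hierarchical counterpart. Take several populations with independent histories of the above form, and read each mutation as the arrival of an immigrant whose species is drawn from a common distribution $P$. The families of the immigrants follow the two parameter formula and receive independent labels from $P$. If $P$ is itself a two parameter Poisson-Dirichlet process, the equilibrium is the hierarchical two parameter process, and its latent clusters are these families. For the hierarchical Dirichlet process this interpretation is due to Harris et al. [18].

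## 4. A SUFFICIENTNESS POSTULATE FOR NEUTRAL MODELS

In the model of Ewens, $K_n$ is sufficient for the parameter that governs reproduction. In Theorem 1 it is sufficient for the current state $T_t$. The following postulate isolates the property behind this. For a neutral model and an index $\alpha\in(0,1)$, assume that

S1) the equilibrium is of Gibbs type, that is, $\mathbb E[p_0]=\int p^z\gamma(dz)$;

S2) a sample taken just before a typical event of given size is of Gibbs type with the same index. That is, there is a measure $\Lambda$ on $[0,1)\times(0,\infty)$, possibly infinite, such that for every Borel set $B$

$$\mathbb E\int_{(0,1]\times B}p_{t-}\,H(dt,dx)=\int_{B\times(0,\infty)}p^z\,\Lambda(dx,dz).\tag{11}$$

Suppose, for instance, that $H$ has compensator $\Lambda_{E_t}(dx)dt$, where $E$ is an environment jointly stationary with $H$. Suppose also that, given $E_0$, the sample is of Gibbs type with index $\alpha$ and mixing law $\gamma_{E_0}$. Then S1) holds, and since $p_{t-}$ is predictable, S2) holds with $\Lambda=\mathbb E[\Lambda_{E_0}\otimes\gamma_{E_0}]$. The state space of the environment is arbitrary. Theorem 1 is the case $E=T$.

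**THEOREM 2.** *Consider a Gibbs-type prior with index $\alpha\in(0,1)$, mixing law $\gamma$ and weights $V_{n,k}$. The following are equivalent:*

*i) it is the equilibrium of a neutral model, with histories of the form (4), that satisfies S2);*

*ii) it has a tilting function $h$ such that $J(z)=z^{\alpha-1}h(z)$ is nonincreasing and tends to $0$ as $z\to\infty$;*

*iii) for every $k\ge2$, the sequence $\Gamma(n-1+\alpha)V_{n,k}$, $n\ge k$, is nonincreasing and tends to $0$.*

*In this case, take $J$ right continuous. Every model as in i) has $\kappa=0$ almost surely and $\Lambda(dx,dz)=x^2\nu_z(dx)\gamma(dz)$, where $\nu_z$ is the measure on $(0,1)$ given by*

$$\nu_z((x,1))=c_\alpha z^\alpha x^{\alpha-2}\,\frac{J(z/(1-x))}{J(z)}.\tag{12}$$

The interpretation of $\alpha$ in Section 3 is thus forced by the postulate. Ordinary drift is absent, and the mean rates have tail index $2-\alpha$. The last factor in (12) acts as a carrying capacity: a family is cut back whenever it would take the total mass above a random ceiling, whose survival function is proportional to $J$.

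Condition iii) can be read in the urn of Bacallado et al. [2]. Scale the colored balls to have weights $n_i-\alpha$, and write the black weight as $\theta_{n,k}+k\alpha$. Then $\theta_{n,k}=V_{n,k}/V_{n+1,k}-n$, and the monotonicity in iii) says that $\theta_{n,k}\ge\alpha-1$.

The proof of Theorem 2 has three main steps:

i) Johnson's linearity argument (see Zabell [28]), applied to the balance between mutation and reproduction, determines the moments of $\Lambda$ up to one unknown for each $(n,k)$;

ii) a generating function argument identifies these unknowns, and positivity of $\Lambda$ then gives the monotonicity of $J$;

iii) conversely, the history is constructed backwards in time from two mechanisms, each of which preserves the family $(p^z)$.

The remaining indices are simpler. For $\alpha=0$, a mixture of Dirichlet processes is the equilibrium of $\kappa(dt)=(2/\theta)dt$ with random $\theta$. Gibbs-type priors with $\alpha<0$ have finitely many species [16], so the next result excludes them without any postulate.

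**PROPOSITION 3.** *The equilibrium of a neutral model has infinitely many alleles almost surely.*

## 5. DISCUSSION

Theorem 1 answers the question of Bacallado et al. [2] for the two parameter formula with $\theta>0$, which is the range of the classical urn scheme. Theorem 2 answers it for general Gibbs-type priors, within the class of models described there.

The necessity part of Theorem 2 uses S2), and we do not know which Gibbs-type priors are equilibria without it. Events with several parents, and events that replace the whole population, are not covered. Uniqueness concerns the mean measure $\Lambda$ and does not extend to the law of the history. Indeed, the general construction below keeps the total mass under a random ceiling that is constant in time, whereas the process in Theorem 1 is ergodic and unbounded. It would be interesting to know exactly which priors admit an ergodic Markov environment.

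## SUPPLEMENTARY MATERIAL

### A. Preliminaries

We use a standard fact about time changes (see Geman and Horowitz [14]). Let $X$ be stationary, let $g\ge0$ satisfy $0<\mathbb E[g(X_0)]<\infty$, and suppose that $\tau(r)=\int_0^rg(X_u)du$ is strictly increasing. Then $\tau$ maps $\mathbb R$ onto $\mathbb R$, and $X\circ\tau^{-1}$ is stationary under the law weighted by $g(X_0)$. Ergodicity is preserved, and intensities of jointly stationary random measures are divided by $\mathbb E[g(X_0)]$.

Put $\sigma_j=(1-\alpha)(\alpha)_{j-1}/j!$ for $j\ge1$, so that $\sum_j\sigma_j\zeta^j=1-(1-\zeta)^{1-\alpha}$. Then $\sigma_1=1-\alpha$, $\sum_{j\ge2}\sigma_j=\alpha$, and $j^{2-\alpha}\sigma_j$ has a positive limit. For a sequence $L=(L_j)_{j\ge2}$ define

$$\Phi L(m)=\sum_{j=2}^m\binom mj\frac{(1-\alpha)_{m-j}}{(1-\alpha)_{m-1}}L_j,\qquad m\ge1.$$

This map is triangular and invertible.

When applying (5) and (6) to a function of Gibbs form, we always divide by $\prod_i(1-\alpha)_{n_i-1}$. The sum in (5) becomes $\sum_iV_{n-1,k-1}1\{n_i=1\}$. The double sum in (6) becomes $\sum_i\Phi L(n_i)$, with $L_j=x^{j-2}(1-x)^{n-j}V_{n-j+1,k}$. We call these the *gain terms*.

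**LEMMA 4.** *Let $u,v\in\mathbb R$ and $y=u-v$, and let*

$$L_j=(1-\alpha)\{(2-\alpha)(\alpha)_{j-2}\,u+(\alpha)_{j-1}\,v\}=j!\,(\sigma_{j-1}u-\sigma_jy).\tag{13}$$

*Then $\Phi L(m)+u1\{m=1\}=mu-\alpha(m-1)y$. Consequently*

$$\sum_{i=1}^k\big(\Phi L(n_i)+u1\{n_i=1\}\big)=nu-\alpha(n-k)y.\tag{14}$$

*Proof.* Vandermonde's identity reads $\sum_{j=0}^m\binom mj(1-\alpha)_{m-j}(b)_j=(1-\alpha+b)_m$. Its right side is $0$ for $b=\alpha-1$, and $-1\{m=1\}$ for $b=\alpha-2$. Move the terms $j=0,1$ to the right, and use $(\alpha-1)_j=-(1-\alpha)(\alpha)_{j-1}$ and $(\alpha-2)_j=(2-\alpha)(1-\alpha)(\alpha)_{j-2}$. ∎

### B. Proof of Theorem 1

We work under the unweighted law. Integration by parts in the Lévy-Khintchine formula gives, for $s\ge0$,

$$\Psi(s):=\log\mathbb E[e^{-s\xi_1}]=-s\,\mathbb E[\xi_1]+sc_\alpha\int_0^1x^{\alpha-2}(1-x)^{\theta-\alpha}\{1-(1-x)^s\}dx=\frac{s\,\Gamma(s+\theta+1-\alpha)}{\alpha\,\Gamma(s+\theta)}.\tag{15}$$

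Since $\xi$ has negative mean, $Z$ is finite. It is a stationary ergodic Markov process, and $d\log Z_r=Z_r^{-\alpha}dr+d\xi_r$.

As $\xi$ has no negative jumps, $-\inf_{[0,1]}\xi$ has all exponential moments. Restricting the integral in (10) to a unit interval shows that $1/Z_0$ has all moments. So does $\sup_{[0,1]}1/Z$, because $Z_r\ge Z_0e^{\xi_r}$ for $r\ge0$. The assertions preceding i) now follow by time change. The history is locally finite because the squared jumps of $\xi$ are locally summable.

Let $q_r=p_{\tau(r)}$ and $G(s)=\mathbb E[Z_0^{-s}q_0]$. Apply Itô's formula and (7) to $Z_r^{-s}q_r$. The moment bound makes the local martingale part a martingale, so stationarity gives, for $s>0$,

$$(M-s)G(s+\alpha)+\Psi(s)G(s)+\int(1-x)^sx^2\,C_xG(s)\,\nu(dx)=0.\tag{16}$$

In the coordinate $\mathbf n$ of this equation, the coefficient of $G(s)(\mathbf n)$ is

$$\Psi_n(s)=\Psi(s)-\int(1-x)^sx^2\lambda_n(x)\,\nu(dx)=n\Psi(s+n-1)-(n-1)\Psi(s+n).$$

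We first check that $G^*(s)=\int z^{\alpha-\theta-s}p^zf(z)dz$ solves (16). Put $\beta=s+\theta$. The Gibbs weights of $G^*(s)$ are $U_{n,k}(\beta-\alpha)$, and those of $G^*(s+\alpha)$ are $U_{n,k}(\beta)$. For $n=1$, equation (16) follows directly from (3) and (15).

For $n\ge2$, put $B=\alpha^{k-2}\Gamma(k-1+\beta/\alpha)/\Gamma(n+\beta)$. The measure $\nu$ has density

$$c_\alpha(1-x)^{\theta-\alpha}\{(2-\alpha)x^{\alpha-3}+(\theta-1)x^{\alpha-2}\}.$$

Two Beta integrals then show that

$$U_{n-j+1,k}(\beta-\alpha)\int x^j(1-x)^{n-j+s}\,\nu(dx)$$

has the form (13), with $u=(n+\beta-1)B$ and $v=(\theta-1)B$. Thus $y=(n+s)B$. If singletons are present, then $k\ge2$ and $u=U_{n-1,k-1}(\beta)$, so (14) gives the sum of the gain terms. The left side of (16) is therefore the sum of

$$B\{n(n+\beta-1)-\alpha(n-k)(n+s)\},$$

$$-(n+s)U_{n,k}(\beta)=-B(n+s)\{\beta+\alpha(k-1)\},$$

$$\Psi_n(s)U_{n,k}(\beta-\alpha)=B\{n(n+s-1)(n+\beta-1)-(n-1)(n+s)(n+\beta-\alpha)\}.$$

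These three expressions add up to zero.

Now normalize $G^*$ so that $G^*(0)(1)=1$. We prove that $G=G^*$ by induction on $n$.

For $n=1$ we follow the moment method of Bertoin and Yor [5]. Both functions satisfy $G(s+\alpha)=G(s)\Psi(s)/s$, and this extends to $s=0$ by continuity. Hence the integer moments of $Z_0^{-\alpha}$ are those of $z^{-\alpha}$ under the density proportional to $z^{\alpha-\theta}f(z)$. By (3), the corresponding moment generating function is entire. So $Z_0$ has this density.

For $n\ge2$, let $d(s)=G(s)(\mathbf n)-G^*(s)(\mathbf n)$. The induction hypothesis and (16) give

$$(n+s)\,d(s+\alpha)=\Psi_n(s)\,d(s).$$

Since $\Psi_n(0)<0$ and $\Psi_n(s)\to\infty$, there is a root $s_n>0$. Consequently $d(s_n+i\alpha)=0$ for all $i\ge1$. In other words,

$$Z_0^{-s_n-\alpha}\big\{\mathbb E[q_0(\mathbf n)\mid Z_0]-p^{Z_0}(\mathbf n)\big\}$$

is orthogonal to every polynomial in $Z_0^{-\alpha}$. These polynomials are dense in $L^2(\sigma(Z_0))$, because $Z_0^{-\alpha}$ has exponential moments. This completes the induction and shows that $\mathbb E[q_0\mid Z_0]=p^{Z_0}$.

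Part ii) follows, and weighting by $Z_0^{-\alpha}$ gives i). ∎

### C. Two mechanisms that preserve the Gibbs family

In this section $w$ is the total mass after an event of size $x$, and $z=w(1-x)$ is the mass before it. For $F$ smooth and flat at $0$,

$$\int_0^1x^{\beta-1}F(w(1-x))\,dx=\Gamma(\beta)\,w^{-\beta}D^{-\beta}F(w).\tag{17}$$

For $\beta=\alpha-1$ and $\beta=\alpha-2$ we read such integrals as finite parts, that is, by analytic continuation in $\beta$. Finite parts are linear, and they agree with ordinary integrals when these converge.

Define finite measures on $(0,1)$ by

$$\rho_w(dx)=c_\alpha w^\alpha x^{\alpha-1}(1-x)\frac{f(z)}{f(w)}dx,\qquad\Lambda^0_w=(2-\alpha)(1-x)\rho_w,\qquad\Lambda^1_w=x\rho_w.$$

By (1) and (17), for integers $i\ge-2$ and $N\ge k\ge1$,

$$\int x^i(1-x)^{N-1}V_{N,k}(z)\,\rho_w(dx)=(1-\alpha)(\alpha)_i\,V_{N+i,k-1}(w).\tag{18}$$

Let $\varphi$ be bounded and smooth on $(0,\infty)$, with $f\varphi$ flat at $0$. For $i=0,1$ put

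$$\mathcal A_i\varphi(w)=-1\{i=0\}\,w\varphi'(w)+\int x^{-2}\{\varphi(z)-\varphi(w)\}\Lambda^i_w(dx).$$

Adding and subtracting $xw\varphi'(w)$ inside the braces puts $\mathcal A_i$ in Lévy-Khintchine form. Its drift is continuous on $(0,\infty)$, and it jumps from $w$ to $z$ at rate $x^{-2}\Lambda_w^i(dx)$.

**LEMMA 5.** *For $w>0$ and $i=0,1$,*

$$1\{i=0\}\,Mp^w+\mathcal A_ip^w+\int C_xp^{z}\,\Lambda^i_w(dx)=0.\tag{19}$$

*Moreover,*

$$f\mathcal A_1\varphi=f\varphi-\alpha^{-1}D^{1-\alpha}(wf\varphi),\qquad w^{1-\alpha}f\mathcal A_0\varphi=-\big(w^{2-\alpha}f\mathcal A_1\varphi\big)'.\tag{20}$$

*Proof.* Identity (19) is trivial for $n=1$, so let $n\ge2$. Weights written without an argument are evaluated at $w$. The integrand of $\mathcal A_i$ and the last term of (6) combine to give

$$x^{-2}\big\{(1-x)^{n-1}(1+(n-1)x)V_{n,k}(z)-V_{n,k}(w)\big\}.$$

We integrate this by (18), taking $N=k=1$ for its last term.

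Against $\Lambda^1_w$, the integral is $-V_{n-1,k-1}+(1-\alpha)(n-1)V_{n,k-1}+V_{n,k}$. The gain terms are given by (14) with $u=0$ and $v=V_{n,k-1}$. The total is

$$V_{n,k}-V_{n-1,k-1}+\{n-1-\alpha(k-1)\}V_{n,k-1},$$

which vanishes by (2). This proves the case $i=1$.

Next, add $2-\alpha$ times this identity to the one claimed for $i=0$, so that the measure becomes $(2-\alpha)\rho_w$. The integral is now

$$V_{n-2,k-1}-(2-\alpha)(n-1)V_{n-1,k-1}-V_{-1,0}V_{n,k}.$$

The gain terms, with $u=V_{n-1,k-1}$ and $v=0$, add up to $\{n-\alpha(n-k)\}V_{n-1,k-1}$. Differentiating (1) shows that the remaining terms are

$$-nV_{n,k}-wV_{n,k}'=-V_{n-1,k}+V_{-1,0}V_{n,k}.$$

The total is $V_{n-2,k-1}-V_{n-1,k}-\{n-2-\alpha(k-1)\}V_{n-1,k-1}$, which again vanishes by (2).

Finally, use (17) together with $D^{1-\alpha}(wf)=\alpha f$ and

$$(2-\alpha)c_\alpha\Gamma(\alpha-2)=-c_\alpha\Gamma(\alpha-1)=1/\alpha.$$

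This gives the first formula in (20). It also gives $f\{\mathcal A_0+(2-\alpha)\mathcal A_1\}\varphi=-w(f\mathcal A_1\varphi)'$, which is equivalent to the second. ∎

### D. Proof of Theorem 2: i) implies ii)

For $\mathbf n=(1,1)$ we have $C_xp=-p$ and $Mp\le2$. Hence (7) gives

$$\int_{(0,1]\times[0,1)}p_{t-}(1,1)\,H(dt,dx)\le3.$$

For any $\mathbf n$ with $k\ge2$, every term of $C_xp(\mathbf n)$ is bounded by a constant times $p(1,1)$. We may therefore take expectations in (7). By stationarity and (11),

$$\int Mp^z(\mathbf n)\,\gamma(dz)+\int C_xp^z(\mathbf n)\,\Lambda(dx,dz)=0,\qquad k\ge2,\tag{21}$$

and all the terms converge absolutely.

*Step 1: linearity.* Fix $k\ge3$. For $n>k$ and $2\le j\le n-k+1$, put

$$L^{n,k}_j=\int x^{j-2}(1-x)^{n-j}V_{n-j+1,k}(z)\,\Lambda(dx,dz).$$

Let $F(m)=\Phi L^{n,k}(m)+V_{n-1,k-1}1\{m=1\}$. By (21), $\sum_iF(n_i)$ depends only on $(n,k)$.

For $2\le m\le n-k$, compare two compositions that begin with $(m+1,1)$ and $(m,2)$ and agree elsewhere. They exist because $k\ge3$. We obtain $F(m+1)-F(m)=F(2)-F(1)$, so $F$ is affine. Lemma 4 and the invertibility of $\Phi$ now provide a number $y_n$ such that

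$$L^{n,k}_j=j!\,(\sigma_{j-1}V_{n-1,k-1}-\sigma_jy_n).\tag{22}$$

Set $y_k=0$. By (14), equation (21) becomes, for $n\ge k$,

$$n(V_{n-1,k-1}-V_{n,k})-\alpha(n-k)y_n=\int\lambda_n(x)V_{n,k}(z)\,\Lambda(dx,dz).$$

Since $x<1$, the negative binomial series gives

$$\lambda_n(x)=\sum_{j\ge2}\binom{n+j-2}jx^{j-2}(1-x)^{n-1}.$$

The last integral therefore equals $\sum_{j\ge2}\binom{n+j-2}jL_j^{n+j-1,k}$.

Put $\ell=k-1$, $m=n-1$, $I_m=m!\,V_{m,\ell}$ and $Y_m=m!\,y_{m+1}$. Multiplying by $(m-1)!$ and using (2) and (22), we obtain

$$\sum_{m'>m}R(m,m')=\Big(1-\frac{\ell\alpha}m\Big)I_{m+1}-\alpha\Big(1-\frac\ell m\Big)Y_m,\qquad m\ge\ell,\tag{23}$$

where

$$R(m,m')=\sigma_{m'-m}I_{m'}-\sigma_{m'-m+1}Y_{m'}\ge0.$$

We need two growth bounds. Partitions with $\ell-1$ singletons and one larger block have total probability $\binom m{\ell-1}(1-\alpha)_{m-\ell}V_{m,\ell}\le1$. Hence $I_m=O(m^{1+\alpha})$. Also, $R(\ell,m)$ is bounded in $m$ by (23). Hence $Y_m=O(m^{1+\alpha}+m^{2-\alpha})=o(m^2)$.

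*Step 2: solution of (23).* We show that $d_m=I_{m+1}-Y_m$ vanishes for $m>\ell$. Fix an integer $i>\ell$, and put

$$\chi(\zeta)=\zeta^i(1-\zeta)^5,\qquad g(\zeta)=1-(1-\zeta)^\alpha,\qquad\Omega(\zeta)=g(\zeta)^\ell\int_\zeta^1\frac{\chi(v)(1-v)^{\alpha-1}}{g(v)^{\ell+1}}\,dv.$$

The only zero of $g$ in the closed unit disc is a simple zero at $0$. So $\Omega$ is analytic in the disc and vanishes at $0$ to order at least $\ell$. Its $j$th derivative is $O(|1-\zeta|^{5+\alpha-j})$ near $1$, so it has five continuous derivatives on the closed disc. Thus $\Omega(\zeta)=\sum_{m\ge\ell}\omega_m\zeta^m/m$ with $\omega_m=O(m^{-4})$.

Differentiation gives

$$\chi=\ell\alpha\,\Omega-\zeta\Omega'+\{1-(1-\zeta)^{1-\alpha}\}\Omega'.$$

With $\tilde\omega_m=\sum_{\ell\le j<m}\omega_j\sigma_{m-j}$, the coefficients of $\chi$ are therefore

$$\chi_m=\tilde\omega_{m+1}-(1-\ell\alpha/m)\,\omega_m,\qquad m\ge\ell.\tag{24}$$

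In particular, $\tilde\omega_m=O(m^{-4})$.

Multiply (23) by $\omega_m$ and sum over $m$. The double sum converges absolutely, because $R\ge0$ and the right side of (23) is $o(m^2)$. Summing over $m$ first turns the left side into

$$\sum_{m'>\ell}\big\{\tilde\omega_{m'}I_{m'}-\big(\tilde\omega_{m'+1}-(1-\alpha)\omega_{m'}\big)Y_{m'}\big\}.$$

Subtracting the right side and using (24) leaves $\sum_m\chi_md_m=0$. This says that the fifth difference of $d$ vanishes at $i$. Since $i>\ell$ was arbitrary, $d_m$ is a polynomial for $m>\ell$. It is $o(m^2)$, so it is affine.

The partial sums in (23) telescope:

$$\sum_{m'=m+1}^NR(m,m')=(1-\alpha)I_{m+1}-\sigma_{N-m+1}I_{N+1}+\sum_{m'=m+1}^N\sigma_{m'-m+1}d_{m'}.\tag{25}$$

The left side converges as $N\to\infty$, and the middle term on the right is $O(N^{2\alpha-1})$. If $d$ had a nonzero slope, the last term would have exact order $N^\alpha$, which is impossible. So $d_m$ equals a constant $d$.

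It now follows from (25) that $e=\lim_N\sigma_NI_N$ exists. Comparing the limit of (25) with (23) gives $e=\alpha\ell d/m$ for every $m>\ell$. Hence $d=e=0$.

We draw two conclusions. First, since $R(\ell,m)\ge0$,

$$\text{for every }\ell\ge2,\quad\sigma_{m-\ell}\,m!\,V_{m,\ell}\ \text{ is nonincreasing in }m>\ell\text{ and tends to }0.\tag{26}$$

Second, (22) becomes

$$L_j^{n,k}=j!\,(\sigma_{j-1}V_{n-1,k-1}-n\sigma_jV_{n,k-1}),\qquad k\ge3.\tag{27}$$

*Step 3: (26) implies ii).* Let $N_\ell$ be the index of the observation at which the $\ell$th species first appears. Since $K_n/n^\alpha\to T^{-\alpha}$, the variable $N_\ell/\ell^{1/\alpha}$ converges to $T$, whose law is $\gamma$.

The block weights $(1-\alpha)_{j-1}$ have exponential generating function $g/\alpha$. Hence

$$\Pr[N_\ell=m]=\frac{(m-1)!\,V_{m,\ell}}{\alpha^{\ell-1}(\ell-1)!}\,[\zeta^{m-1}]\,g(\zeta)^{\ell-1}.$$

The function $g$ generates a probability law of span one, and $g(e^{-b/\ell^{1/\alpha}})^\ell\to e^{-b^\alpha}$. The stable local limit theorem (Gnedenko and Kolmogorov [15], §50) therefore gives

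$$\ell^{1/\alpha}[\zeta^{m-1}]\,g(\zeta)^{\ell-1}-f(m/\ell^{1/\alpha})\to0$$

uniformly in $m$. It follows that there are constants $b_\ell>0$ such that

$$\Pr[N_\ell=m]=(1+o(1))\,b_\ell\,\sigma_{m-\ell}\,m!\,V_{m,\ell}\;z^{1-\alpha}f(z),$$

uniformly for $z=m/\ell^{1/\alpha}$ in compact subsets of $(0,\infty)$.

By (26), the measure $\gamma(dz)/(z^{1-\alpha}f(z))$ is thus a vague limit of measures with nonincreasing weights on lattices of vanishing mesh. Its distributional derivative is nonpositive, so it has a nonincreasing density $J$.

Suppose that $J(\infty)>0$. Then $z^{1-\alpha}f(z)$ is integrable, which forces $\alpha>1/2$, and $V_{m,2}\ge J(\infty)U_{m,2}(\alpha-1)$. By (3), $m^{\alpha-2}m!\,V_{m,2}$ is then bounded away from zero, contrary to (26). Hence $J(\infty)=0$. ∎

### E. Proof of Theorem 2: ii) implies i)

We use the following case of Theorem 2.2 of Kurtz and Stockbridge [21], in which the control takes two values.

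> Let $E$ be a compact metric space, and let $\mathcal D$ be a dense subalgebra of $C(E)$ containing $1$. Let $A_0,A_1:\mathcal D\to C(E)$ be linear operators that annihilate $1$ and satisfy the positive maximum principle. Let $\mu_0,\mu_1$ be finite measures, with $\mu=\mu_0+\mu_1\ne0$, such that $\int A_0\varphi\,d\mu_0+\int A_1\varphi\,d\mu_1=0$ for all $\varphi\in\mathcal D$. Then the martingale problem for $\sum_i(d\mu_i/d\mu)A_i$ has a stationary solution whose marginal law is proportional to $\mu$.

The solution has a càdlàg version (Ethier and Kurtz [9], Theorem 4.3.6), and by stationarity it extends to all real times.

*Step 1: the environment.* Write $J(z)=\eta((z,\infty))$ for a measure $\eta$ on $(0,\infty)$. Countable mixtures of neutral models preserve S1) and S2). We may therefore assume that $\eta$ is carried by an interval $[a_0,a_1]\subset(0,\infty)$.

On $E=[0,2a_1]\times[a_0,a_1]$, define

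$$\mu_0(dw,da)=1\{w<a\}\,w^{1-\alpha}f(w)\,dw\,\eta(da),\qquad\mu_1(dw,da)=a^{2-\alpha}f(a)\,\delta_a(dw)\,\eta(da).$$

The first marginal of $\mu_0$ is $\gamma$. Let $\mathcal D$ be spanned by the products $\varphi(w)\psi(a)$, where $\varphi$ is smooth and constant near $0$, and $\psi$ is continuous. Let $A_i$ be $\mathcal A_i$ acting on $w$, multiplied by a nonnegative continuous function equal to $1$ on $[0,a_1]$ and to $0$ at $2a_1$.

The hypotheses of the theorem hold. Indeed, $\mathcal A_i\varphi$ vanishes near $0$, and the Lévy-Khintchine form gives the maximum principle. The invariance condition is the second formula of (20), integrated over $(0,a)$.

In the resulting stationary process the second coordinate is constant, since $\psi$ and $\psi^2$ both give martingales. Write the process as $(W_r,a)$. Then $W\le a$, and $W$ follows $\mathcal A_0$ when $W<a$ and $\mathcal A_1$ when $W=a$. Denote this combined operator by $\mathcal A$.

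Let $\varphi_\delta(w)=\varphi_1(w/\delta)$, where $\varphi_1$ is smooth with values in $[0,1]$, equals $1$ on $[0,1]$ and vanishes on $[2,\infty)$. Since $f$ is flat at $0$, (20) shows that $f\mathcal A_i\varphi_\delta\to0$ uniformly on $[0,a_1]$ as $\delta\to0$. Optional stopping gives

$$\Pr\Big[\inf_{[0,1]}W<\delta\Big]\le\mathbb E[\varphi_\delta(W_0)]+\mathbb E|\mathcal A\varphi_\delta(W_0)|\longrightarrow0.$$

Thus $W$ is bounded away from $0$ on compact time intervals.

The same estimate, applied to $\varphi\varphi_\delta$, extends the martingale problem to every bounded smooth $\varphi$ with $f\varphi$ flat at $0$. This includes the functions $V_{n,k}$ with $n\ge k\ge1$. The martingale problem identifies the compensator of the jumps (Jacod and Shiryaev [19], Theorem II.2.42). Jumps with $x_r=1-W_r/W_{r-}\in dx$ occur at rate $x^{-2}\Lambda^i_{W_{r-}}(dx)$, where $i=1\{W_{r-}=a\}$.

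*Step 2: the history.* Put $\tau(r)=\int_0^r1\{W_u<a\}du$. If $\tau$ were constant on an interval, then $W$ would equal $a$ throughout its interior, by right continuity. This has probability zero, because the jump rate at $a$ is infinite. So $\tau$ is strictly increasing.

The clock $r$ runs into the past. For each jump of $W$, place an event of size $x_r\in(0,1)$ at time $-\tau(r)$. These times are distinct. The $x_r^2$ are locally summable, because $W$ is a semimartingale that is locally bounded away from $0$. Under the law conditioned on $W_0<a$, this history is stationary, by the fact recalled in Section A.

*Step 3: the sampling formula.* Let $q_r=p_{(-\tau(r))-}$, which is determined by the history strictly beyond $r$. Fix a bounded stopping time $\varsigma\ge0$ for the usual augmentation $(\mathcal F_r)$ of the filtration of $(W,a)$. Let $Q_r$ be the solution operator of (7) for the part of the history indexed by $(\varsigma,r]$.

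Then $q_\varsigma=Q_rq_r$, and $Q$ has finite variation. Its continuous part is $Q_rM\,d\tau(r)$, and its jumps are $Q_{r-}x_r^2C_{x_r}$. By the product rule, the drift of $Q_rp^{W_r}$ is $Q_{r-}$ applied to the left side of (19), which vanishes. Since $Q_rp^{W_r}$ is an EPPF, it is a bounded martingale. By (8), it converges to $q_\varsigma$. Hence

$$\mathbb E[q_\varsigma\mid\mathcal F_\varsigma]=p^{W_\varsigma}.$$

Taking $\varsigma=0$ and conditioning on $W_0<a$ gives S1) with mixing law $\gamma$. Exhausting the jumps by stopping times gives

$$\mathbb E\sum_{0<r\le1}x_r^2\,1_B(x_r)\,q_r=\mathbb E\sum_{0<r\le1}x_r^2\,1_B(x_r)\,p^{W_r}.$$

The time change only divides these intensities by $\Pr[W_0<a]$. Thus S2) holds. ∎

### F. Proof of Theorem 2: condition iii) and uniqueness

Assume the equivalent conditions i) and ii). Write $J(z)=\eta((z,\infty))$ and $\gamma_1(dw)=w^{2-\alpha}f(w)\eta(dw)$. By (1),

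$$\big(z^{2-\alpha}f(z)V_{n+1,k}(z)\big)'=z^{1-\alpha}f(z)\{V_{n,k}(z)-(n-1+\alpha)V_{n+1,k}(z)\}.$$

Integrating over $(0,a)$, and then against $\eta(da)$, gives

$$V_{n,k}-(n-1+\alpha)V_{n+1,k}=\int V_{n+1,k}(w)\,\gamma_1(dw)\ge0.\tag{28}$$

This is the monotonicity in iii). The limit in iii) follows from (26), since $\Gamma(n-1+\alpha)\sim n^{\alpha-2}n!$.

Conversely, iii) implies (26), because

$$\frac{\sigma_{m-\ell+1}}{\sigma_{m-\ell}}=1-\frac{2-\alpha}{m-\ell+1}\le\frac{m-1+\alpha}{m+1}.$$

Step 3 of Section D then gives ii).

For uniqueness, let $\Lambda^*$ be the image of $\gamma(dw)\Lambda^0_w(dx)+\gamma_1(dw)\Lambda^1_w(dx)$ under the map $(x,w)\mapsto(x,w(1-x))$. By (18) and (28), its moments $L_j^{n,k}$ for $k\ge3$ have the form (13), with $u=V_{n-1,k-1}$ and

$$v=-(2-\alpha)V_{n,k-1}+\int V_{n,k-1}(w)\,\gamma_1(dw)=V_{n-1,k-1}-nV_{n,k-1}.$$

They therefore agree with (27).

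Finite measures on $[0,1]$ are determined by their moments, and $1-x>0$ on $[0,1)$. It follows that $\Lambda$ and $\Lambda^*$ give the same integral to $1_B(x)V_{N,k}(z)$, for every Borel set $B$ and all $N\ge k\ge3$. So the mixtures of the laws $p^z$ under $\Lambda(B,dz)$ and $\Lambda^*(B,dz)$ agree, as finite measures, on the event $\{K_3=3\}$. The variable $z$ is recovered from the infinite partition through its $\alpha$-diversity, and $V_{3,3}(z)>0$. Hence $\Lambda=\Lambda^*$.

In the coordinates $(z,w)$, with $x=1-z/w$, the measure $x^{-2}\Lambda^*$ is

$$c_\alpha zf(z)\,dz\,\big\{(2-\alpha)x^{\alpha-3}J(w)\,zw^{-2}dw+x^{\alpha-2}\eta(dw)\big\}.$$

For fixed $z$, the expression in braces equals $-d\{x^{\alpha-2}J(w)\}$. Dividing by $\gamma(dz)=z^{1-\alpha}J(z)f(z)dz$ gives (12). Finally, (11) with $n=1$ and $B=\{0\}$ gives $\kappa=0$ almost surely. ∎

### G. Proof of Proposition 3

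A monotone function has a finite derivative almost everywhere. By stationarity, there is therefore an almost surely finite $C=C(H)$ such that $H([-\varepsilon,0]\times[0,1))\le C\varepsilon$ for all $\varepsilon\le1$.

Let $N_\varepsilon$ be the number of ancestors at time $-\varepsilon$ of an infinite sample taken at time $0$. Given $H$, two lineages have merged by that time with probability at most $C\varepsilon$. By exchangeability, this probability is at least $\mathbb E[1/N_\varepsilon\mid H]$. Fatou's lemma then gives $\limsup_i2^{-i}N_{2^{-i}}>0$ almost surely.

The genealogy therefore has infinite length in every neighborhood of time $0$, and it carries mutations of arbitrarily small age. Each descendant of such a mutation has an allele that is at most as old. Since every allele has positive age, there are infinitely many alleles. ∎

## REFERENCES

[1] Albuquerque, R.R., Macêdo, A.M.S. and Ospina, R. (2026). Allelic partitions of Λ-coalescents given the number of alleles: sufficiency and Gibbs rigidity. *Preprint arXiv:2611.30994*.

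[2] Bacallado, S., Battiston, M., Favaro, S. and Trippa, L. (2017). Sufficientness postulates for Gibbs-type priors and hierarchical generalizations. *Statist. Sci.*, **32**, 487–500.

[3] Berestycki, J., Berestycki, N. and Schweinsberg, J. (2007). Beta-coalescents and continuous stable random trees. *Ann. Probab.*, **35**, 1835–1887.

[4] Bertoin, J. (2008). Two-parameter Poisson-Dirichlet measures and reversible exchangeable fragmentation-coalescence processes. *Combin. Probab. Comput.*, **17**, 329–337.

[5] Bertoin, J. and Yor, M. (2002). On the entire moments of self-similar Markov processes and exponential functionals of Lévy processes. *Ann. Fac. Sci. Toulouse Math.*, **11**, 33–45.

[6] Birkner, M., Blath, J., Capaldo, M., Etheridge, A., Möhle, M., Schweinsberg, J. and Wakolbinger, A. (2005). Alpha-stable branching and Beta-coalescents. *Electron. J. Probab.*, **10**, 303–325.

[7] Costantini, C., De Blasi, P., Ethier, S.N., Ruggiero, M. and Spanò, D. (2017). Wright-Fisher construction of the two-parameter Poisson-Dirichlet diffusion. *Ann. Appl. Probab.*, **27**, 1923–1950.

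[8] Durrett, R., Foo, J., Leder, K., Mayberry, J. and Michor, F. (2011). Intratumor heterogeneity in evolutionary models of tumor progression. *Genetics*, **188**, 461–477.

[9] Ethier, S.N. and Kurtz, T.G. (1986). *Markov processes: characterization and convergence.* Wiley.

[10] Ewens, W.J. (1972). The sampling theory of selectively neutral alleles. *Theor. Popul. Biol.*, **3**, 87–112.

[11] Feng, S. and Hoppe, F.M. (1998). Large deviation principles for some random combinatorial structures in population genetics and Brownian motion. *Ann. Appl. Probab.*, **8**, 975–994.

[12] Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.*, **1**, 209–230.

[13] Foucart, C. and Hénard, O. (2013). Stable continuous-state branching processes with immigration and Beta-Fleming-Viot processes with immigration. *Electron. J. Probab.*, **18**, no. 23.

[14] Geman, D. and Horowitz, J. (1973). Remarks on Palm measures. *Ann. Inst. H. Poincaré B*, **9**, 215–232.

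[15] Gnedenko, B.V. and Kolmogorov, A.N. (1954). *Limit distributions for sums of independent random variables.* Addison-Wesley.

[16] Gnedin, A. and Pitman, J. (2006). Exchangeable Gibbs partitions and Stirling triangles. *J. Math. Sci.*, **138**, 5674–5685.

[17] Handa, K. (2014). Stationary distributions for a class of generalized Fleming-Viot processes. *Ann. Probab.*, **42**, 1257–1284.

[18] Harris, K., Parsons, T.L., Ijaz, U.Z., Lahti, L., Holmes, I. and Quince, C. (2017). Linking statistical and ecological theory: Hubbell's unified neutral theory of biodiversity as a hierarchical Dirichlet process. *Proc. IEEE*, **105**, 516–529.

[19] Jacod, J. and Shiryaev, A.N. (2003). *Limit theorems for stochastic processes*, 2nd ed. Springer.

[20] Kern, J. and Wiederhold, B. (2023). A Λ-Fleming-Viot type model with intrinsically varying population size. *Preprint arXiv:2311.06100*.

[21] Kurtz, T.G. and Stockbridge, R.H. (1998). Existence of Markov controls and characterization of optimal Markov controls. *SIAM J. Control Optim.*, **36**, 609–653. Erratum, **37**, 1310–1311.

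[22] Möhle, M. (2006). On sampling distributions for coalescent processes with simultaneous multiple collisions. *Bernoulli*, **12**, 35–53.

[23] Möhle, M. (2007). On a class of non-regenerative sampling distributions. *Combin. Probab. Comput.*, **16**, 435–444.

[24] Petrov, L.A. (2009). Two-parameter family of infinite-dimensional diffusions on the Kingman simplex. *Funct. Anal. Appl.*, **43**, 279–296.

[25] Pitman, J. (1999). Coalescents with multiple collisions. *Ann. Probab.*, **27**, 1870–1902.

[26] Pitman, J. (2003). Poisson-Kingman partitions. In *Science and Statistics: A Festschrift for Terry Speed*, Goldstein, D.R. Ed. Institute of Mathematical Statistics.

[27] Sagitov, S. (1999). The general coalescent with asynchronous mergers of ancestral lines. *J. Appl. Probab.*, **36**, 1116–1125.

[28] Zabell, S.L. (1982). W. E. Johnson's "sufficientness" postulate. *Ann. Statist.*, **10**, 1090–1099.
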